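# A distributed algorithm with energy consistency for locally passive linear algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solution of $Hx=g$ satisfies the power balance $x^THx=g^Tx$, a global nonconvex constraint that includes energy conservation in implicit time stepping. We give a distributed asynchronous algorithm whose estimate satisfies this constraint exactly after every local update. It applies whenever $H$, possibly nonsymmetric, is a sum of local blocks with norm at most one and symmetric part at least $\mu I$. After $t$ rounds the relative error is $O(\mu^{-5/2}e^{-\mu t/8})$, and the exponent improves to $\sqrt\mu\,t/8$ for symmetric blocks. These bounds are independent of the size and degrees of the network. For $\mu\le1/4$, both exponents are optimal up to a constant factor among algorithms of fixed communication radius, even those that ignore the constraint. The algorithm is nonlinear, and this is unavoidable: on paths, no consistent local algorithm that is linear in $g$ has a size-independent error bound, valid at all iterations, that decays like a power of $t$. In contrast, for symmetric positive definite systems of bounded degree and condition number, a linear consistent algorithm reaches an accuracy $\varepsilon$ *prescribed in advance* in $O(\log^{1.47}(1/\varepsilon))$ rounds.

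*Keywords:* Distributed linear equations, consistency, quadratic invariants, passivity

## 1. INTRODUCTION

Distributed solvers for sparse linear equations let each node compute from nearby data, see Ishii and Tempo (2014) and Mou et al. (2015). The exact solution often obeys a global conservation law that the intermediate estimates violate. Lagoa et al. (2017) called an algorithm *consistent* if the law holds at every iteration. They obtained a consistent, exponentially convergent algorithm for the sum constraint of PageRank-like systems, and named other global constraints as the next goal.

Two lines of work bear on this goal. Violation-free distributed optimization keeps the iterates in a *convex* set (Wu et al., 2023; Liu et al., 2024), which excludes a level set of the energy. In numerical analysis, Birken and Linders (2022) studied which iterations conserve mass. Quadratic invariants were enforced by Jackaman and MacLachlan (2022), Sato et al. (2022) and Maier et al. (2025), using inner products or linear solves over the whole network. Conjugate gradients started at zero also keep the power balance (Saad, 2003), again through global inner products.

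We show that global operations are unnecessary, and that dispensing with them costs only a constant factor in the worst-case convergence exponent. For systems assembled from strictly passive local elements, we construct a local asynchronous algorithm that keeps the power balance exactly (Proposition 1). It converges exponentially at a rate independent of the network (Theorem 1), and this rate has the best possible order (Theorem 2). To our knowledge, no earlier local algorithm combines exact quadratic consistency with a size-independent exponential rate.

We also show that the linear design of Lagoa et al. (2017) cannot be carried over. Whatever auxiliary variables it uses, a linear consistent algorithm has no size-independent polynomial error bound valid at all iterations, even on a path (Theorem 3). For symmetric positive definite systems of bounded degree and condition number, this obstruction disappears when only the final iterate has to be accurate (Theorem 4).

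## 2. PROBLEM STATEMENT AND DEFINITIONS

We consider the equation
$$Hx^*=g,\qquad H\in\mathbb R^{n\times n},\quad g\in\mathbb R^n. \tag{1}$$
The Euclidean norm and its induced norm are denoted by $|\cdot|$. Let $S_1,S_2,\dots$ be finitely many sets of nodes, called *elements*, covering $\{1,\dots,n\}$. The matrix $E_k$ selects the entries in $S_k$.

**Assumption 1.** (Local passivity). For some $\mu\in(0,1]$,
$$H=\sum_k E_k^TH_kE_k,\qquad |H_k|\le1,\qquad H_k+H_k^T\ge2\mu I.$$

Two nodes are neighbors if they share an element, and distances refer to this graph. Let $d_i$ be the number of elements containing node $i$, and set $\|x\|^2:=\sum_i d_ix_i^2=\sum_k|E_kx|^2$. Assumption 1 gives
$$x^THx\ge\mu\|x\|^2,\qquad |x^THy|\le\|x\|\,\|y\|. \tag{2}$$
Thus $x^*$ exists and is unique. It lies on the ellipsoidal surface
$$\Phi(z):=z^THz-g^Tz=0. \tag{3}$$
In a circuit, (3) says that the dissipated power equals the supplied power.

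**Example 1.** (Energy conservation). Let $A=-A^T$. One implicit midpoint step for $\dot u=2Au$, with unit step size, is
$$(I-A)x^*=u_0,\qquad u_1=2x^*-u_0.$$
Here $4\Phi(z)=|2z-u_0|^2-|u_0|^2$. Hence (3) holds exactly when the approximate new state $2z-u_0$ has the same energy as $u_0$. Assumption 1 is verified in Section 6. ◇

At iteration $j$, an arbitrary signal selects a node $\kappa(j)$. We divide the iterations into consecutive *rounds*, each ending as soon as every node has been selected in it. No bound on the length of a round is required.

**Problem 1.** Find an algorithm with output $z$, and constants $K,\sigma,R>0$ independent of the network, of $g$ and of $\kappa$, such that:

1. *exponential convergence:* $\|z-x^*\|\le Ke^{-\sigma t}\|x^*\|$ at every iteration, where $t$ is the number of completed rounds;
2. *distributedness:* an iteration reads only data within distance $R$ of the selected node, and each initial value depends only on data within distance $R$ of its node;
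3. *sparsity:* an iteration changes only variables within distance $R$ of the selected node;
4. *consistency:* $\Phi(z)=0$ initially and after every iteration.

**Remark 1.** This is the problem of Lagoa et al. (2017) with (3) in place of the sum constraint. We allow a fixed radius instead of the support of one row, and require constants that do not deteriorate with $n$. As in that paper, each local iteration is performed atomically.

## 3. PROPOSED ALGORITHM AND ITS PROPERTIES

The algorithm has three parts. An inner iteration produces an approximation $x$ of $x^*$. A point $y$ follows $x$ while remaining inside the ellipsoid, and the slack $-\Phi(y)$ is divided into nonnegative local accounts. Selected nodes then absorb these accounts, which puts the output on the surface. The main difficulty is to keep every account nonnegative while their sum tends to zero.

Let $\gamma:=\sqrt\mu$ if all the $H_k$ are symmetric, and $\gamma:=\mu$ otherwise. We assume that $\mu$ and $\gamma$ are known to the nodes. Define
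$$h:=\frac\mu\gamma,\qquad \zeta:=\frac\mu{32},\qquad \theta(t):=2^{-13}\mu^4e^{\gamma t/4},\qquad \hat g_i:=\frac{g_i}{d_i},$$
$$C_k:=(hI+H_k)^{-1}(hI-H_k).$$
Note that $\mu\le\gamma\le1$ and $\mu\le h^2\le1$.

*Inner iteration.* Node $i$ stores a counter $t_i$, a value $x_i$, and values $a_{k,i},b_{k,i},J_{k,i}$ for each element containing it. It also retains the previous value of each $a_{k,i}$. Initially,
$$t_i=0,\quad x_i=\hat g_i/h,\quad a_{k,i}=2\hat g_i,\quad b_{k,i}=0,\quad J_{k,i}=4\hat g_i^2.$$
An argument $(t)$ denotes the value held when the owner's counter equals $t$. We write $a_k:=(a_{k,i})_{i\in S_k}$, and similarly for the other variables with two indices.

When node $i$ is selected, it does nothing if a neighbor has a smaller counter. Otherwise, with $t=t_i$, it sets $t_i^+=t+1$ and
$$\begin{aligned}
b_{k,i}^+&=\big(C_ka_k(t)\big)_i,\\
x_i^+&=\frac1{hd_i}\Big(g_i+\sum_{k:\,i\in S_k}b_{k,i}^+\Big),\\
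a_{k,i}^+&=2hx_i^+-b_{k,i}^+,\\
J_{k,i}^+&=J_{k,i}+e^{\gamma(t+1)/2}\big[(a_{k,i}^+-a_{k,i})^2-(b_{k,i}^+-b_{k,i})^2\big].
\end{aligned}\tag{4}$$
Neighboring counters differ by at most one, so $a_k(t)$ is available. The values held at a given counter do not depend on $\kappa$.

*Interior point and accounts.* From the current values, define
$$w_i:=\frac1{1+\theta(t_i)},\qquad \tilde x_i:=(1-w_i)x_i,\qquad v_i:=\zeta w_i\hat g_i,\qquad y:=\tilde x+v. \tag{5}$$
With $f_k:=(a_k-b_k)/2$, the account of element $k$ is
$$\beta_k:=f_k^TE_k\tilde x-(E_ky)^TH_kE_ky+\zeta\sum_{i\in S_k}w_i\Big(\frac{\hat g_i^2}2+\frac{J_{k,i}}8\Big). \tag{6}$$

*Output.* Fix in advance a maximal set $\mathcal I$ of pairwise nonadjacent nodes. Assign each element $k$ to a node $s(k)\in\mathcal I$ belonging to $S_k$ or adjacent to one of its nodes. With $e_s$ the coordinate vectors, set
$$z:=y+\sum_{s\in\mathcal I}\delta_se_s,$$
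where $\delta_s$ is a root of smallest modulus of
$$H_{ss}\delta_s^2+\big((H+H^T)y-g\big)_s\,\delta_s=\sum_{k:\,s(k)=s}\beta_k. \tag{7}$$
Ties are resolved in favor of the nonnegative root.

**Remark 2.** The first three lines of (4) are the Peaceman–Rachford method (Lions and Mercier, 1979), written in wave variables (Fettweis, 1986). The counters form a standard synchronizer (Awerbuch, 1985). Nonnegative energy reservoirs appear in Creutz (1983), and estimate (13) below is of the type introduced by Combes and Thomas (1973). The new ingredients are the accounts (6), with the transported reserve $J$, and their use in (7).

To analyze the algorithm, introduce the increments
$$p(0):=a(0),\qquad p(t+1):=a(t+1)-a(t),\qquad q(t):=b(t+1)-b(t).$$

**Lemma 1.** Under Assumption 1, for all $k$, $i$ and $t\ge0$,
$$|q_k(t)|\le e^{-\gamma/2}|p_k(t)|,\qquad \sum_{k:\,i\in S_k}p_{k,i}(t+1)^2=\sum_{k:\,i\in S_k}q_{k,i}(t)^2. \tag{8}$$

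**Proof.** We have $q_k(t)=C_kp_k(t)$. In the symmetric case, $H_k$ has its eigenvalues in $[\mu,1]$, so
$$|C_k|\le\frac{1-\sqrt\mu}{1+\sqrt\mu}\le e^{-\gamma/2}.$$
Otherwise $h=1$, and for every $u$,
$$|(I-H_k)u|^2=|(I+H_k)u|^2-4u^TH_ku\le(1-\mu)|(I+H_k)u|^2,$$
because $|(I+H_k)u|\le2|u|$. This proves the inequality in (8).

By (4), $p_{k,i}(t+1)=\frac2{d_i}\sum_lq_{l,i}(t)-q_{k,i}(t)$. For fixed $i$ this is an orthogonal transformation of $\mathbb R^{d_i}$, which proves the equality. ◇

**Lemma 2.** Under Assumption 1, initially and after every iteration,
$$\sum_k\beta_k=-\Phi(y),\qquad \beta_k\ge0\quad\text{for all }k.$$

**Proof.** *Sum of the accounts.* At each node $i$,
$$\sum_{k:\,i\in S_k}f_{k,i}=g_i,\qquad \sum_{k:\,i\in S_k}J_{k,i}=4d_i\hat g_i^2. \tag{9}$$
The first identity follows from $f_{k,i}=hx_i-b_{k,i}$. The second holds initially and is preserved by (8). Summing (6) therefore gives $g^T\tilde x-y^THy+g^Tv=-\Phi(y)$.

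For the rest of the proof, fix $k$ and restrict all node vectors to $S_k$. The counters in $S_k$ equal $\tau$ or $\tau+1$, where $\tau$ is their minimum. Call a node *advanced* if its counter is $\tau+1$. With $\bar\theta:=\theta(\tau)$ and $\bar w:=1/(1+\bar\theta)$, we have
$$\theta(t_i)\le2\bar\theta,\qquad e^{-\gamma/4}\bar w\le w_i\le\bar w,\qquad \bar\theta\bar w\le1.$$
Let $\bar p$ and $\bar q$ agree with $p_k(\tau+1)$ and $q_k(\tau)$ on the advanced nodes, and vanish elsewhere. Put
$$N:=|p_k(\tau)|^2+|\bar p|^2.$$

*Bound on the local residual.* Let $r:=f_k-H_kx$. The current values satisfy
$$x=\frac{a_k+b_k}{2h},\qquad a_k=a_k(\tau)+\bar p,\qquad b_k=b_k(\tau)+\bar q.$$
Since $(hI-H_k)a_k(\tau)=(hI+H_k)b_k(\tau+1)$, we obtain
$$2hr=(hI+H_k)\big(q_k(\tau)-\bar q\big)+(hI-H_k)\bar p. \tag{10}$$
Now $|hI\pm H_k|\le2$ and $|q_k(\tau)-\bar q|\le|p_k(\tau)|$. Hence
$$|r|^2\le2N/\mu. \tag{11}$$

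*Bound on the reserve.* Summing the last line of (4) gives, for every $i\in S_k$,
$$J_{k,i}\ge\sum_{l=0}^{\tau}e^{\gamma l/2}\big(p_{k,i}(l)^2-e^{\gamma/2}q_{k,i}(l)^2\big)+e^{\gamma(\tau+1)/2}\bar p_i^2.$$
Multiply by $w_i$ and sum over $i$. Use the lower bound on $w_i$ for the positive terms, and the upper bound together with (8) for the negative ones. Since $e^{-\gamma/4}-e^{-\gamma/2}\ge\gamma/8$, this yields
$$\sum_{i\in S_k}w_iJ_{k,i}\ge\frac\gamma8\,\bar w\,e^{\gamma\tau/2}N. \tag{12}$$

*Effect of unequal counters.* Set $u_i:=\sqrt{\theta(t_i)}\,w_ix_i$, so that
$$\tilde x_i=\sqrt{\theta(t_i)}\,u_i,\qquad x_i-\tilde x_i=u_i/\sqrt{\theta(t_i)}.$$
Split $u=u_++u_-$ into its advanced and remaining entries. Then
$$\tilde x^TH_k(x-\tilde x)=u^TH_ku+(e^{\gamma/8}-1)u_+^TH_ku_-+(e^{-\gamma/8}-1)u_-^TH_ku_+.$$
The sum of the last two terms has modulus at most $\sinh(\gamma/8)|u|^2$. If $H_k$ is symmetric, it has modulus at most $(\cosh(\gamma/8)-1)|u|^2$. With either choice of $\gamma$, it follows that
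$$\tilde x^TH_k(x-\tilde x)\ge\tfrac34\mu|u|^2. \tag{13}$$

*Nonnegativity.* Let $\Gamma^2:=\sum_{i\in S_k}w_i\hat g_i^2$. Substituting $f_k=H_kx+r$ and $y=\tilde x+v$ in (6) gives
$$\beta_k\ge\tilde x^TH_k(x-\tilde x)-|\tilde x||r|-2|\tilde x||v|-|v|^2+\frac\zeta2\Gamma^2+\frac\zeta8\sum_{i\in S_k}w_iJ_{k,i}.$$
We have $|\tilde x|\le\sqrt{2\bar\theta}\,|u|$ and $|v|\le\zeta\sqrt{\bar w}\,\Gamma$. Therefore
$$2|\tilde x||v|+|v|^2\le2\sqrt2\,\zeta\Gamma|u|+\zeta^2\Gamma^2\le\frac\zeta2\Gamma^2+8\zeta|u|^2.$$
Using $8\zeta=\mu/4$ and (11)–(13), and then minimizing over $|u|$, we obtain
$$\begin{aligned}
\beta_k&\ge\frac\mu2|u|^2-\sqrt{2\bar\theta}\,|u||r|+2^{-11}\mu\gamma\bar we^{\gamma\tau/2}N\\
&\ge\Big(2^{-11}\mu\gamma\bar we^{\gamma\tau/2}-\frac{2\bar\theta}{\mu^2}\Big)N.
\end{aligned}$$
Finally, $\bar\theta/\bar w=\bar\theta(1+\bar\theta)\le2^{-12}\mu^4e^{\gamma\tau/2}$. As $\gamma\ge\mu$, the bracket is nonnegative. ◇

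**Proposition 1.** Under Assumption 1, algorithm (4)–(7) is well defined and satisfies items 2–4 of Problem 1 with $R=4$, for every signal $\kappa$. Node $i$ stores $O(d_i)$ variables.

**Proof.** By Lemma 2, the right side of (7) is nonnegative. Since $H_{ss}>0$, the roots are real.

*Proof of items 2 and 3.* An update of node $i$ changes only its own stored variables and the accounts of the elements containing it. Thus $z$ changes only within distance 2 of $i$. Each entry of $z$, including its initial value, is determined by data within distance 2 of its node.

*Proof of item 4.* Distinct nodes $s,s'\in\mathcal I$ have $H_{ss'}=0$. Hence $\Phi(z)-\Phi(y)$ is the sum of the left sides of (7). By Lemma 2, this sum is $-\Phi(y)$. ◇

## 4. CONVERGENCE ANALYSIS

We now establish item 1, which completes the solution of Problem 1.

**Theorem 1.** Under Assumption 1, for every $g$ and $\kappa$, the output of (4)–(7) satisfies at every iteration
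$$z^THz=g^Tz,\qquad \|z-x^*\|\le200\,\mu^{-5/2}e^{-\gamma t/8}\|x^*\|,$$
where $t$ is the number of completed rounds.

**Proof.** The equality is part of Proposition 1. A node with the smallest counter advances whenever it is selected, so all counters are at least $t$.

*Convergence of $x$.* By (2), $\|\hat g\|^2=\hat g^THx^*\le\|\hat g\|\|x^*\|$, so $\|\hat g\|\le\|x^*\|$. Since $|p(0)|=2\|\hat g\|$, equations (4) and (8) give
$$\|x(l+1)-x(l)\|\le\frac{|q(l)|}h\le\frac2he^{-\gamma l/2}\|x^*\|.$$
Thus $x(l)$ converges. Formula (10) with equal counters shows that $f_k(l)-H_kE_kx(l)\to0$. By (9), the limit is $x^*$.

The current value at node $i$ satisfies $|x_i-x_i^*|\le\sum_{l\ge t}|x_i(l+1)-x_i(l)|$. The triangle inequality, together with $1-e^{-\gamma/2}\ge\gamma/4$ and $h\gamma=\mu$, gives
$$\|x-x^*\|\le8\mu^{-1}e^{-\gamma t/2}\|x^*\|.$$

*Convergence of $y$.* We have
$$y_i-x_i^*=(1-w_i)(x_i-x_i^*)+w_i(\zeta\hat g_i-x_i^*)$$
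and $w_i\le1/\theta(t)$. Consequently,
$$\|y-x^*\|\le(8+2^{14})\mu^{-4}e^{-\gamma t/4}\|x^*\|. \tag{14}$$

*Convergence of $z$.* The product of the roots of (7) is $-H_{ss}^{-1}\sum_{s(k)=s}\beta_k$. The chosen root therefore satisfies $H_{ss}\delta_s^2\le\sum_{s(k)=s}\beta_k$. Using $H_{ss}\ge\mu d_s$, Lemma 2 and (2),
$$\mu\|z-y\|^2\le-\Phi(y)=y^TH(x^*-y)\le\|x^*\|\|y-x^*\|-\mu\|y-x^*\|^2.$$
It follows that
$$\|z-x^*\|^2\le2\|z-y\|^2+2\|y-x^*\|^2\le2\mu^{-1}\|x^*\|\|y-x^*\|.$$
Inserting (14) proves the bound. ◇

To show that the exponents are optimal, we use the familiar argument that information travels along a path at finite speed, see e.g. Scaman et al. (2017). Take $S_k=\{k,k+1\}$ for $k=1,\dots,n-1$, with all blocks equal to one of
$$H^{\rm s}:=\frac12\begin{bmatrix}1+\mu&\mu-1\\ \mu-1&1+\mu\end{bmatrix},\qquad H^{\rm ns}:=\begin{bmatrix}\mu&1/2\\-1/2&\mu\end{bmatrix}. \tag{15}$$
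Let $\kappa_R$ run periodically through the residue classes modulo $2R+2$, selecting each node of a class once. We call the updates of one class a *layer*. Their balls of radius $R$ are disjoint and nonadjacent.

**Theorem 2.** Let $\mu\le1/4$. Suppose that a deterministic algorithm satisfies items 1–3 of Problem 1 for all $n$ on one of the families (15). Then $\sigma\le12R(R+1)\gamma$, where $\gamma=\sqrt\mu$ for $H^{\rm s}$ and $\gamma=\mu$ for $H^{\rm ns}$.

**Proof.** Set $x_i^*=\varrho^i$ where, respectively,
$$\varrho=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad \varrho=\sqrt{1+4\mu^2}-2\mu.$$
In both cases $\log(1/\varrho)\le3\gamma$, and $g=Hx^*$ vanishes except at nodes $1$ and $n$.

After $t$ rounds of $\kappa_R$, an entry of $z$ depends on $g$ only within distance $r_t:=R+4R(R+1)t$. Take $i=r_t+2$ and $n=2i$. Then $z_i$ is the same as for $g=0$, and so is zero by item 1. Hence
$$\varrho^{r_t+2}\le Ke^{-\sigma t}\|x^*\|.$$
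Since $\|x^*\|$ is bounded independently of $n$, letting $t\to\infty$ proves the claim. ◇

## 5. LINEAR ALGORITHMS

Call an algorithm *linear* if, for given $H$ and $\kappa$, its output at each iteration is $z=Qg$ for a matrix $Q$ independent of $g$. Time-varying gains and any number of auxiliary variables are allowed.

In this section $H$ is symmetric positive definite, and $|x|_H^2:=x^THx$. Orthogonality refers to this inner product. Constraint (3) becomes the sphere
$$|z-x^*/2|_H=|x^*/2|_H,$$
on which $0$ and $x^*$ are antipodal. For a set $S$ of nodes, let $E_S$ select its entries, and let $\mathbb R^S$ be the space of vectors supported on it.

**Lemma 3.** If $G$ is orthogonal and the range of $G-I$ lies in $\mathbb R^S$, then for some matrix $\Theta_S$,
$$x^*/2+G(z-x^*/2)=z+E_S^T\Theta_SE_S(Hz-g/2). \tag{16}$$
This map is local and preserves (3). Conversely, any iteration of a linear consistent algorithm that changes $z$ only on $S$ acts on $z$ by such a map.

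**Proof.** An orthogonal map $G$ fixes the orthogonal complement of the range of $G-I$. Thus $G-I$ vanishes on $(\mathbb R^S)^\perp=\ker(E_SH)$. It follows that $G-I=E_S^T\Theta_SE_SH$, which gives (16).

For a linear algorithm, $z-x^*/2=Ux^*/2$ with $U:=2QH-I$. Consistency for all $g$ means that $U$ is orthogonal. The map $G:=U^+U^{-1}$ has the required properties. ◇

**Theorem 3.** Fix $\mu\in(0,1)$, a radius $R$, and $K,\alpha>0$. Consider the path with blocks $H^{\rm s}$ and signal $\kappa_R$. If $n$ is large enough, no linear algorithm satisfying items 2–4 of Problem 1 can achieve
$$\|z-x^*\|\le K(1+t)^{-\alpha}\|x^*\|$$
for all $g$ and at all iterations, where $t$ counts completed rounds.

**Proof.** Suppose that such an algorithm exists. We show that the entries of $H^{-1}$ would decay away from the diagonal faster than any exponential. No constant below depends on $n$. Since $\mu I\le H\le2I$, the norms $|\cdot|$, $\|\cdot\|$ and $|\cdot|_H$ are uniformly equivalent.

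*Transition matrices.* Let $Q_l$ and $U_l=2Q_lH-I$ correspond to the output after $l$ layers. By Lemma 3, layers $l+1,\dots,l'$ act on $(z,g)$ by
$$T_{l,l'}=\begin{bmatrix}G&\frac12(I-G)H^{-1}\\0&I\end{bmatrix},\qquad G=U_{l'}U_l^{-1}.$$
Because $z-x^*=(U_l-I)x^*/2$, the assumed error bound gives
$$|T_{l,l'}-I|\le Cm^{-\alpha}\qquad\text{for }l'\ge l\ge m\ge1. \tag{17}$$
Moreover, each $T_{l,l+1}$ has bounded norm and, by (16), blocks of bandwidth at most $2R+1$.

Let $\Lambda:=\operatorname{diag}(e^1,\dots,e^n,e^1,\dots,e^n)$ and $|T|_\omega:=|\Lambda^\omega T\Lambda^{-\omega}|$. This norm is submultiplicative. Imaginary powers of $\Lambda$ are unitary, so Hadamard's three-lines theorem gives
$$|T|_\omega^2\le|T|\,|T|_{2\omega}. \tag{18}$$

*Extension to longer windows.* Let $\mathcal P(\nu)$ be the following statement: for every $\omega\ge0$, the norms $|T_{l,l'}|_\omega$ are bounded uniformly over
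$$m\ge1,\qquad m\le l\le l'\le l+m^\nu.$$
The bandwidth bound proves $\mathcal P(0)$. If $\mathcal P(\nu)$ holds, applying (18) to $T_{l,l'}-I$ and using (17) gives, on the same windows,
$$|T_{l,l'}-I|_\omega\le C_{\omega,\nu}\,m^{-\alpha/2}. \tag{19}$$
A window of length at most $m^{\nu+\alpha/2}$ splits into at most $3m^{\alpha/2}$ windows of length at most $m^\nu$. Its weighted norm is therefore at most $e^{3C_{\omega,\nu}}$. This proves $\mathcal P(\nu+\alpha/2)$, and finitely many repetitions give $\mathcal P(1)$.

*Contradiction.* Now (19) applies to $T_{m,2m}$. Multiplying over $m=1,2,4,\dots$ shows that $|T_{0,2^j}|_\omega$ is bounded uniformly in $j$. The initial matrix $Q_0=(U_0+I)H^{-1}/2$ is bounded and, by item 2, has bandwidth at most $R$. Since $Q_l\to H^{-1}$, we conclude that
$$|(H^{-1})_{n1}|\le C_\omega e^{-\omega(n-1)}\qquad\text{for every }\omega\ge0.$$

On the other hand, $H=\frac{1+\mu}2(D-\vartheta A)$, where $D=\operatorname{diag}(d_i)$, $A$ is the adjacency matrix of the path, and $\vartheta=\frac{1-\mu}{1+\mu}$. The Neumann series has nonnegative terms and gives $(H^{-1})_{n1}\ge(\vartheta/2)^{n-1}$. For $\omega>\log(2/\vartheta)$ and large $n$, the two bounds are incompatible. ◇

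Theorem 3 relies on all late iterates being close to $x^*$. If they may travel around the sphere until a prescribed final time, linear algorithms can be fast. The next construction follows the idea of fixed-point search (Grover, 2005). A five-fold recursion with the same exponent $\log_35$ was used for the matrix sign function by Mizuta and Fujii (2023). Here such recursions are nested at graded precision, so that their exponents do not accumulate.

**Theorem 4.** Let $H$ be symmetric, with $\mu I\le H\le I$ and at most $\Delta$ nonzero entries per row. Measure distances in the graph of $H$; Assumption 1 is not required. For every $\varepsilon\in(0,1/2)$, there is a linear algorithm satisfying items 2–4 of Problem 1 that stops after $O(\log^{1.47}(1/\varepsilon))$ rounds with
$$|z-x^*|_H\le\varepsilon|x^*|_H.$$
The radius and the implied constant depend only on $\mu$ and $\Delta$.

**Proof.** All norms, adjoints and projections in this proof refer to the inner product of $H$. For a subspace $Y$, let $P_Y$ be its projection and $\mathcal R_Y:=I-2P_Y$. The *overlap* of $Y$ and $M$ is the norm of $P_MP_Y$. Start from $z=0$. By Lemma 3, it suffices to approximate $-I$ within $\varepsilon$ by a product of local orthogonal maps.

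*Local rotations.* Choose a polynomial $\psi$ such that $|\lambda\psi(\lambda)^2-1|\le1/11$ on $[\mu,1]$. The vectors $\psi(H)e_i$ have supports of bounded radius, and their Gram matrix is within $1/11$ of $I$. They form a basis, and the spans of any two disjoint subfamilies have overlap at most $1/10$.

In each connected component, group all nodes but at most one into pairs at distance at most 2. To do so, take a deepest leaf of a rooted spanning tree, pair it with a sibling if it has one and with its parent otherwise, remove the pair, and repeat.

Let $M_1$ be spanned by the basis vectors of the unpaired nodes. Each pair defines a plane. Color these planes with colors $2,\dots,\chi$, so that planes of equal color have disjoint, nonadjacent supports. Greedy coloring bounds $\chi$ in terms of $\mu$ and $\Delta$.

Let $M_c$ be the sum of the planes of color $c$. Orient them, and let $G_c(\phi)$ rotate each by $\phi$ while fixing $M_c^\perp$. Each $G_c(\phi)$, as well as $\mathcal R_{M_1}$, is a layer of noninterfering local maps.

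*Cubic reduction of overlap.* Choose $\phi_1$ with $\cos\phi_1=1/4$. Then $|2-e^{\mathrm i\phi_1}|=2$, so some $\phi_2$ satisfies $e^{\mathrm i\phi_2}(2-e^{\mathrm i\phi_1})=2$. For $B_l:=G_c(\phi_l)$, this means
$$B_2(2I-B_1)=2I\quad\text{on }M_c. \tag{20}$$
We claim that if $Y$ has overlap $\eta$ with $M_c$, then $\mathcal R_YB_2\mathcal R_YB_1Y$ has overlap at most $20\eta^3$.

Let $X$ be an isometry onto $Y$, and put $F:=P_{M_c}X$. Follow the pair $(P_{M_c}Z,X^*Z)$ as the four maps act on $Z=X$. The pair starts at $(F,I)$, and
$$B_l:(L,L')\mapsto\big(B_lL,\;L'+F^*(B_l-I)L\big),\qquad \mathcal R_Y:(L,L')\mapsto(L-2FL',\,-L').$$
The second component always has norm at most one. Before the first reflection it equals $I+D_1$, with $D_1$ of norm at most $2\eta^2$. After that reflection the first component has norm at most $3\eta$. Thus, before the second reflection, the second component equals $-I+D_2$, with $D_2$ of norm at most $8\eta^2$. The final first component is
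$$\big(B_2(B_1-2I)+2I\big)F-2B_2FD_1-2FD_2.$$
Its first term vanishes by (20), which proves the claim.

*Recursion.* Put $Y_c:=M_1+\dots+M_c$. For all $j\ge0$, we construct a product $W_{c,j}$ of layers of colors at most $c$ that is within $\varepsilon_j:=2^{-3^j}$ of $\mathcal R_{Y_c}$. Take $W_{1,j}:=\mathcal R_{M_1}$. For $c\ge2$, set $V_0:=I$ and
$$\tilde{\mathcal R}_j:=V_jW_{c-1,j+2}V_j^{-1},\qquad V_{j+1}:=\tilde{\mathcal R}_jB_2\tilde{\mathcal R}_jB_1V_j,$$
$$W_{c,j}:=V_jW_{c-1,j+1}V_j^{-1}G_c(\pi).$$
The overlap $\eta_j$ of $V_jY_{c-1}$ with $M_c$ satisfies
$$\eta_0\le1/10,\qquad \eta_{j+1}\le20\eta_j^3+2\varepsilon_{j+2}.$$
As $\varepsilon_{j+2}\le\varepsilon_{j+1}/64$, induction gives $\eta_j\le\varepsilon_j/5$.

All the layers used preserve $Y_c$. Hence $V_jY_{c-1}$ lies in $Y_c$ and has the same dimension as $Y_c\cap M_c^\perp$. The projections onto these two subspaces therefore differ in norm by $\eta_j$. Since $G_c(\pi)=\mathcal R_{M_c}$, the error of $W_{c,j}$ is at most $2\eta_j+\varepsilon_{j+1}\le\varepsilon_j$.

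*Number of rounds.* Writing $\ell(\cdot)$ for the number of layers,
$$\ell(V_{j+1})\le5\ell(V_j)+2\ell(W_{c-1,j+2})+2.$$
Induction on $c$ gives $\ell(W_{c,j})=O(5^j(j+1)^{c-1})$. We have $\mathcal R_{Y_\chi}=-I$. Choosing the least $j$ with $\varepsilon_j\le\varepsilon$ gives the stated number of layers, because $\log_35<1.47$.

Finally, assign each local map to a node of its pair, or to its unpaired node. Execute it when that node is selected and all interfering maps of earlier layers have been executed. Noninterfering maps commute, so the product is unchanged, and every round completes at least one layer. ◇

## 6. EXAMPLES

Multiplying $H$ and $g$ by the same positive number changes neither $x^*$ nor (3). We use this freedom to verify Assumption 1.

*Implicit time stepping.* In Example 1, suppose that node $i$ has degree $n_i\in[1,\Delta]$ in the graph of $A$, and that $|A_{ij}|\le L$. Give each edge $\{i,j\}$ the block
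$$\frac1{1+L}\begin{bmatrix}1/n_i&-A_{ij}\\A_{ij}&1/n_j\end{bmatrix}.$$
Assumption 1 holds with $\mu^{-1}=\Delta(1+L)$. By Theorem 1, the midpoint step is computed to relative accuracy $\varepsilon$ in $O(\mu^{-1}\log(2/(\mu\varepsilon)))$ rounds. The energy is exact whenever the computation is interrupted.

*PageRank on balanced graphs.* Suppose that each page $i$ has $n_i\ge1$ incoming links, $n_i$ outgoing links and no self-link. Let $m$ be the teleportation probability, and use the PageRank values divided by $n_i$ as unknowns. Give each link from $j$ to $i$ the block
$$\frac13\begin{bmatrix}1&-2(1-m)\\0&1\end{bmatrix}$$
on the ordered pair $(i,j)$. Assumption 1 holds with $\mu=m/3$, whatever the degrees.

*Lattice systems.* Let the nodes form a finite subset of $\mathbb Z^d$, with $H_{ij}=0$ for $|i-j|_\infty>1$. Suppose only that $|H|\le1$ and $H+H^T\ge2\nu I$ for some $\nu>0$. Take as elements the nonempty intersections of the node set with all lattice cubes having $L$ points per side.

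Let $N_{ij}$ count the cubes containing both $i$ and $j$. Set $H'_{ij}:=L^dH_{ij}/N_{ij}$ where $H_{ij}\ne0$, and $H'_{ij}:=0$ elsewhere. On the nonzero entries $(L-1)^d\le N_{ij}\le L^d$, so
$$|H'-H|\le3^d\big((1-1/L)^{-d}-1\big)\le\nu/2$$
for some $L=O_d(1/\nu)$. The principal submatrices of $H'/2$ on the elements assemble to $L^dH/2$ and satisfy Assumption 1 with $\mu=\nu/4$. On lattices, therefore, positive definiteness of the symmetric part suffices, provided that updates may reach a lattice distance $O_d(1/\nu)$.

## 7. CONCLUDING REMARKS

For locally passive linear systems, the power balance can be maintained after every asynchronous local update, with a convergence exponent of the same order as the best unconstrained one. A size-independent exponential guarantee at every iteration requires a nonlinear algorithm. The numerical constants above have not been optimized.

We have not determined whether Theorem 1 extends to every positive definite system on an arbitrary graph of bounded degree. Our algorithm also does not preserve the sum constraint, and keeping both constraints at the optimal rate remains open.
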